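# A Short Convergence Proof for Low-Rank and Sparse Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**
Azzarelli, Buccini, El Hachimi, and Reichel split a matrix into a low-rank part and a sparse part by applying ADMM to a nuclear norm plus a smoothed $\ell_q$ penalty. They show that limit points of the iterates are stationary when the subproblems are solved exactly, the penalty parameter is large, and the iterates are bounded. We give a short, self-contained proof of their theorem. It uses the mean value theorem and Taylor's formula in place of a descent analysis of the augmented Lagrangian. We assume exact subproblem solutions and a penalty parameter $\rho>\sqrt2\,\mu\varepsilon^{q-2}$, where $\mu>0$ is the regularization parameter, $\varepsilon>0$ is the smoothing parameter, and $0<q<2$. The original hypotheses imply these conditions, and boundedness becomes part of the conclusion.

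**Keywords** Alternating direction method of multipliers (ADMM) · Non-convex optimization · Low-rank and sparse splitting · Proximal gradient method

**Mathematics Subject Classification** 65K10 · 90C26 · 65F22

## 1 Introduction

Let the matrix $D\in\mathbb R^{n_1\times n_2}$ hold the sampled heights of an engraved surface. To separate the background $B$ from the glyphs $G$, Azzarelli, Buccini, El Hachimi, and Reichel [2] apply the Alternating Direction Method of Multipliers (ADMM) to

$$
\min_{B,G}\ \|B\|_*+\frac{\mu}{q}\sum_{i,j}\left(G_{i,j}^2+\varepsilon^2\right)^{q/2}
\quad\text{subject to}\quad B+G=D. \tag{1}
$$

Here $\|\cdot\|_*$ is the nuclear norm and $\mu,\varepsilon>0$. The application calls for $0<q\le1$, and we allow $0<q<2$. The main theorem of [2] states that every limit point of the iterates is stationary, provided that the iterates are bounded, the subproblems are solved exactly, and the penalty parameter $\rho$ is large enough.

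The proof in [2] follows the augmented Lagrangian through the three steps of an iteration, balances two decreases against one increase, and then bounds the Lagrangian from below. We follow instead the distance between $G$ and $Z=D-B$. For exact subproblem solutions and $\rho>\sqrt2\,\mu\varepsilon^{q-2}$, two facts suffice:

- The update of $G$ shrinks this distance by a fixed factor. This is the mean value theorem, applied to one entry at a time.
- The update of $Z$ is a proximal gradient step from $G$, so Taylor's formula compares the objective at the new $Z$ with the objective at any other point.

Consequently, the objective plus a multiple of the squared distance is nonincreasing. This quantity is visibly nonnegative, and it bounds the iterates.

The theorem also follows from general results on non-convex ADMM. The argument in [2] is modeled on that of Hong, Luo, and Razaviyayn [4]. Li and Pong [5] give a similar one, and credit Ames and Hong [1] with the idea of controlling the multipliers by the primal iterates. Mei et al. [7] give a recent version for a convex smooth term. Li and Pong [6] and Themelis and Patrinos [9] study the equivalent Douglas–Rachford method. Their merit functions are again values of an augmented Lagrangian.

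Our ingredients have precedents. The proximal gradient interpretation is due to Patrinos, Stella, and Bemporad [8]; see also [9, Sect. 3]. Inequality (11) below is a variant of the basic proximal gradient inequality; see [3] and [10, Lemma 3.1]. Wen, Chen, and Pong [10] combine that inequality with a merit function of the form "objective plus squared distance" to analyze extrapolated proximal gradient methods, and theirs is the argument closest to ours. The two distances in Lemma 2 are also compared in [6, Eq. (18)], and the factor in that lemma can be read off from the Lipschitz constant for the gradient of a Moreau envelope in [9, Proposition 2.3]. Our contribution is to show that, for problem (1), this one contraction replaces the whole descent analysis of the augmented Lagrangian, for all values of $\rho$ admitted in [2]. None of the cited results is used in the proof.

Section 2 recalls the algorithm, and Sect. 3 contains the proof. Section 4 compares our assumptions and argument with the earlier ones, and Sect. 5 concludes.

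## 2 The Iterative Solution Method

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Define

$$
\varphi(x)=\frac{\mu}{q}\left(x^2+\varepsilon^2\right)^{q/2},\qquad
h_q(G)=\sum_{i,j}\varphi(G_{i,j}),\qquad
g(Z)=\|Z-D\|_*,
$$

and let $F=g+h_q$. The functions $g$ and $h_q$ are continuous and nonnegative, $g$ is convex, and $h_q$ is smooth. As usual, $V\in\partial g(Z)$ means that $g(W)\ge g(Z)+\langle V,W-Z\rangle$ for all $W$.

With $Z=D-B$, problem (1) asks to minimize $g(Z)+h_q(G)$ subject to $Z=G$. The algorithm of [2] is defined in terms of

$$
\mathcal L_\rho(Z,G;Y)=g(Z)+h_q(G)+\langle Y,G-Z\rangle+\frac\rho2\|G-Z\|^2. \tag{2}
$$

**Algorithm 1** Choose $G^{(0)}$ and $Y^{(0)}$. For $k=0,1,\ldots$, compute

$$
Z^{(k+1)}=\arg\min_Z\ \mathcal L_\rho\big(Z,G^{(k)};Y^{(k)}\big), \tag{3}
$$

$$
G^{(k+1)}=\arg\min_G\ \mathcal L_\rho\big(Z^{(k+1)},G;Y^{(k)}\big), \tag{4}
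$$

$$
Y^{(k+1)}=Y^{(k)}+\rho\big(G^{(k+1)}-Z^{(k+1)}\big). \tag{5}
$$

Both starting matrices vanish in [2]. Here they are arbitrary.

## 3 Convergence of the Iterations

Throughout, $0<q<2$, $\mu,\varepsilon>0$, and $L=\mu\varepsilon^{q-2}$.

**Assumption 1** The penalty parameter satisfies $\rho>\sqrt2\,L$.

**Assumption 2** The subproblems (3) and (4) are solved exactly.

We begin with the curvature of the penalty.

**Lemma 1** *For all $x\in\mathbb R$, we have $-L/3\le\varphi''(x)\le L$.*

*Proof* With $t=x^2/\varepsilon^2$, differentiation gives

$$
\varphi''(x)=L\,\frac{1+(q-1)t}{(1+t)^{2-q/2}}. \tag{6}
$$

The numerator is at most $1+t$ and the denominator is at least $1+t$, which gives the upper bound. The numerator can be negative only if $q<1$. In that case it is at least $1-t$, while the denominator is at least $(1+t)^{3/2}$. This convex function lies above its tangent at $t=3$, so $(1+t)^{3/2}\ge3t-1>3(t-1)$. The lower bound follows. □

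In particular, each subproblem has a unique minimizer under Assumption 1. Moreover, Taylor's formula, applied to each entry, yields

$$
\big|h_q(X)-h_q(G)-\langle\nabla h_q(G),X-G\rangle\big|\le\frac L2\|X-G\|^2
\quad\text{for all }X,G. \tag{7}
$$

The next lemma is all that we need to know about steps (4) and (5).

**Lemma 2** *Under Assumptions 1 and 2, we have for every $k\ge1$*

$$
Y^{(k)}=-\nabla h_q\big(G^{(k)}\big), \tag{8}
$$

$$
\big\|G^{(k+1)}-Z^{(k+1)}\big\|\le\frac{L}{\rho+L}\,\big\|G^{(k)}-Z^{(k+1)}\big\|. \tag{9}
$$

*Proof* By (5), the gradient of the objective of (4) at its minimizer is $\nabla h_q(G^{(k+1)})+Y^{(k+1)}$. It vanishes for every $k\ge0$, which is (8).

Let $k\ge1$, and let $x$, $x^+$, $z$ be corresponding entries of $G^{(k)}$, $G^{(k+1)}$, $Z^{(k+1)}$. By (5), (8), and the mean value theorem,

$$
\rho(x^+-z)=\varphi'(x)-\varphi'(x^+)=a(x-x^+)
$$

for some $a\in[-L/3,L]$. Therefore

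$$
x^+-z=\frac{a}{\rho+a}\,(x-z). \tag{10}
$$

The factor increases with $a$, so it lies between $-L/(3\rho-L)$ and $L/(\rho+L)$. Since $\rho>L$, its modulus is at most $L/(\rho+L)$. Squaring and summing over the entries gives (9). □

The following is [2, Theorem 1], with boundedness moved from the hypotheses to the conclusion.

**Theorem 1** *Let $0<q<2$ and $\mu,\varepsilon>0$, and let Assumptions 1 and 2 hold. Then the sequences $\{Z^{(k)}\}$ and $\{G^{(k)}\}$ are bounded, and so have convergent subsequences. Whenever $G^{(j_k)}\to G^*$ along a subsequence,*

*(i) $Z^{(j_k)}$ converges to $Z^*=G^*$;*

*(ii) $Y^{(j_k)}$ converges to a matrix $Y^*$ with $\nabla h_q(G^*)+Y^*=0$ and $0\in\partial g(Z^*)-Y^*$;*

*(iii) $G^*$ is a stationary point of $g+h_q$, that is, $0\in\partial g(G^*)+\nabla h_q(G^*)$.*

*Proof* Let $k\ge1$ and put $r_k=\|Z^{(k+1)}-G^{(k)}\|$. By (3) and (8), the matrix $Z^{(k+1)}$ minimizes

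$$
X\mapsto g(X)+h_q\big(G^{(k)}\big)+\big\langle\nabla h_q\big(G^{(k)}\big),X-G^{(k)}\big\rangle+\frac\rho2\big\|X-G^{(k)}\big\|^2 .
$$

Compare the values of this function at $Z^{(k+1)}$ and at an arbitrary $X$, and apply (7) on both sides. This gives

$$
F\big(Z^{(k+1)}\big)+\frac{\rho-L}{2}\,r_k^2\ \le\ F(X)+\frac{\rho+L}{2}\big\|X-G^{(k)}\big\|^2
\quad\text{for all }X. \tag{11}
$$

Let $E_k\ge0$ denote the right-hand side for $X=Z^{(k)}$, that is,

$$
E_k=F\big(Z^{(k)}\big)+\frac{\rho+L}{2}\big\|Z^{(k)}-G^{(k)}\big\|^2 .
$$

Using first (9) and then (11), we obtain

$$
E_{k+1}\ \le\ F\big(Z^{(k+1)}\big)+\frac{L^2}{2(\rho+L)}\,r_k^2\ \le\ E_k-\frac{\rho^2-2L^2}{2(\rho+L)}\,r_k^2 . \tag{12}
$$

Since $\rho^2>2L^2$, it follows that $E_k\le E_1$ and $\sum_k r_k^2<\infty$. The first fact bounds $\|Z^{(k)}-D\|_*$ and $\|Z^{(k)}-G^{(k)}\|$, and hence both sequences. The second gives $r_k\to0$, and then $G^{(k)}-Z^{(k)}\to0$ by (9).

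Now let $G^{(j_k)}\to G^*$. Then both $Z^{(j_k)}$ and $Z^{(j_k+1)}$ tend to $G^*$, which proves (i). By (8), $Y^{(j_k)}\to Y^*:=-\nabla h_q(G^*)$. Passing to the limit in (11) along the subsequence gives

$$
F(G^*)\le F(X)+\frac{\rho+L}{2}\|X-G^*\|^2\quad\text{for all }X.
$$

Take $X=G^*+s(W-G^*)$ with $W$ arbitrary and $0<s\le1$. The convexity of $g$ and (7) yield

$$
0\le s\big(g(W)-g(G^*)-\langle Y^*,W-G^*\rangle\big)+O(s^2).
$$

Dividing by $s$ and letting $s\to0$ shows that $Y^*\in\partial g(G^*)$. This proves (ii) and (iii). □

## 4 Comparison with Available Results

### 4.1 The Assumptions

Theorem 1 covers every case treated in [2]. Our Assumption 2 is Assumption 2 of [2]. The conditions on $\rho$ in [2, Proposition 2 and Lemma 3] include the following: the function $G\mapsto h_q(G)+\frac\rho2\|G-Z\|^2$ is $\omega$-strongly convex, and $\rho\omega>2\tilde L^2$, where $\tilde L$ is a Lipschitz constant of $\nabla h_q$.

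By (6), we have $\tilde L\ge\varphi''(0)=L$. Strong convexity gives $\omega\le\rho+\varphi''(x)$ for all $x$, and letting $x\to\infty$ in (6) gives $\omega\le\rho$. Hence

$$
\rho^2\ge\rho\omega>2\tilde L^2\ge2L^2,
$$

which is our Assumption 1. We need neither the boundedness assumption of [2] nor the further strong convexity condition on the function in [2, Eq. (14)].

### 4.2 The Proofs

The shortest earlier argument that we know is the one shared by [4, 5, 7]. Reduced to the present problem, it starts from (8) and has the following steps:

(a) Step (3) does not increase $\mathcal L_\rho$.

(b) By strong convexity, step (4) lowers $\mathcal L_\rho$ by at least $\frac\omega2\|G^{(k+1)}-G^{(k)}\|^2$.

(c) Step (5) raises $\mathcal L_\rho$ by $\frac1\rho\|Y^{(k+1)}-Y^{(k)}\|^2$.

(d) A Lipschitz estimate shows that (b) outweighs (c).

(e) The values of $\mathcal L_\rho$ along the iterates are bounded from below.

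(f) The differences of the $G^{(k)}$ therefore tend to zero, hence so do those of the $Y^{(k)}$, and hence so does $G^{(k)}-Z^{(k)}$.

Our proof keeps (a), which together with Taylor's formula is (11). The scalar identity (10) replaces (b), (c), and (d). Step (e) is not needed, because $E_k$ is a sum of nonnegative terms. Step (f) is not needed either, because (12) directly controls the distance between the two primal variables. No strong convexity inequality and no estimate of multiplier differences occur.

Inequality (11) is then used a second time to obtain stationarity. Thus neither a subdifferential sum rule nor the closedness of $\partial g$ is required. A similar limiting step appears in [7, Theorem 3].

The price is the explicit lower bound in Lemma 1, which uses the form of $\varphi$. The results of [4, 5, 9] apply to more general functions. For the present problem, [9, Theorem 4.1] also gives descent in the wider range $\rho>L$, by means of the Douglas–Rachford envelope, a refined lower bound for smooth functions, and a case analysis.

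## 5 Conclusion

For exact subproblem solutions and $\rho>\sqrt2\,\mu\varepsilon^{q-2}$, the convergence theorem of [2] follows from the contraction (9) and the proximal gradient inequality (11). The same two estimates show that the iterates are bounded. As in [2], the conclusion concerns limit points. We make no claim about convergence of the whole sequence, truncated inner iterations, or smaller values of $\rho$.

## References

Numbered statements and equations in [6, 9, 10] refer to the arXiv versions.

1. Ames, B.P.W., Hong, M.: Alternating direction method of multipliers for penalized zero-variance discriminant analysis. Comput. Optim. Appl. **64**, 725–754 (2016)
2. Azzarelli, A., Buccini, A., El Hachimi, A., Reichel, L.: Low-rank and sparse splitting for glyph extraction. J. Sci. Comput. **109**, 71 (2026)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**(1), 183–202 (2009)
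4. Hong, M., Luo, Z.Q., Razaviyayn, M.: Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. SIAM J. Optim. **26**(1), 337–364 (2016)
5. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25**(4), 2434–2460 (2015)
6. Li, G., Pong, T.K.: Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. Math. Program. **159**, 371–401 (2016). arXiv:1409.8444
7. Mei, S., Ke, C., Lou, Y., Ahn, M.: ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167 (2026)
8. Patrinos, P., Stella, L., Bemporad, A.: Douglas–Rachford splitting: complexity estimates and accelerated variants. In: 53rd IEEE Conference on Decision and Control, pp. 4234–4239. IEEE (2014)
9. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**(1), 149–181 (2020). arXiv:1709.05747
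10. Wen, B., Chen, X., Pong, T.K.: Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim. **27**(1), 124–145 (2017). arXiv:1512.09302
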